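# On the Complexity of Anticipating a Greedy Follower in Bilevel Knapsack Problems

Claude

*Autonomous unpublished manuscript*

Zare, Prokopyev and Sauré (2020) let the follower in a bilevel knapsack problem with $n$ items react by a greedy heuristic, and rewrite the leader's problem as a single-level program with $\Theta(n^2)$ binary variables. We determine how far this approach can be improved when the leader's decisions are continuous. In this setting an exact follower can be anticipated in time $2^{O(n)}$, up to factors polynomial in the input length. We show that, under the Exponential Time Hypothesis, computing the leader's optimal value against a greedy follower needs time $2^{\Omega(n\log n)}$, already in their defender-attacker problem with a single defense budget. For general linear leader constraints, the Strong Exponential Time Hypothesis excludes time $n^{(1-\varepsilon)n}$. Unconditionally, the worst-case number of integer variables needed to represent the leader's objective function is $n\log_2 n-n\log_2\log_2 n\pm O(n)$. The lower bound covers mixed-integer convex formulations of any size, and the upper bound is attained by polynomially many linear inequalities, some of them strict.

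*Key words:* Bilevel Optimization, Inexact Follower, Greedy Heuristics, Defender-attacker Problem, Lower Bounds

## 1. Introduction

**Motivation.** A follower who faces a hard lower-level problem may settle for a heuristic solution, and the leader must then anticipate the heuristic. Zare et al. (2020) develop a framework for this situation and apply it to a bilevel knapsack problem (**BKP**), in which the leader's decision changes the profits of $n$ items. For an exact follower they give a cutting-plane method. For a greedy follower they give a compact mixed-integer program (MIP), with binary variables for every pair of items. They test both on a defender-attacker problem (**DAP**).

This contrast suggests that a greedy follower is the easier opponent. There is, however, a reason for doubt. The leader's decisions that make a given packing optimal form a convex set, so an exact follower confronts her with at most $2^n$ cases. A greedy follower acts on a ranking of the items, and there are $n!$ rankings. We ask whether the leader can avoid dealing with nearly that many cases.

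**Objectives and assumptions.** We measure the running time of exact algorithms and the number of integer variables in single-level formulations, both as functions of $n$. The leader's variables are continuous, as they are in **DAP**. The follower uses one of the three methods in the experiments of Zare et al. (2020): an exact method, greedy by profit, or greedy by profit-to-weight ratio. All logarithms are binary.

**Main contributions.** First, under the Exponential Time Hypothesis (ETH), **DAP** with a greedy attacker needs time $2^{\Omega(n\log n)}$, whereas time $2^{O(n)}$ suffices against an exact attacker. For the ratio rule, the bound holds on instances where the greedy attack is always within a factor $1-2^{-n}$ of optimal, and where the problem with an exact attacker is a small linear program (LP). The time bound extends to the robust and Γ-robust models of Zare et al. (2020), and to their probabilistic model when the profit rule has positive probability.

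Second, under the Strong Exponential Time Hypothesis (SETH), **BKP** with a greedy follower cannot be solved in time $n^{(1-\varepsilon)n}$. Trying all rankings is therefore optimal up to a factor $1+o(1)$ in the exponent.

Third, we lower the number of binary variables in a polynomial-size formulation from $\Theta(n^2)$ to $n\log n-n\log\log n+O(n)$. Without any hypothesis, we show that in the worst case no mixed-integer convex representation of the leader's objective saves more than $O(n)$ further integer variables.

The earlier lower bounds for greedy followers that we know of are NP-hardness results. Zare et al. (2020, Proposition 5) reduce from Subset Sum using a binary leader. Briest et al. (2012) prove strong NP-hardness of pricing against a greedy customer. Pferschy et al. (2019) prove inapproximability when the leader controls weights, and Pferschy et al. (2021) study the control of profits. With an exact follower, several bilevel knapsack problems are $\Sigma_2^p$-complete (Caprara et al. 2014). Our comparison is consistent with this, because it concerns the dependence on $n$. Dependence on the follower's dimensions is studied for linear followers by Buchheim and Duer (2026).

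Lower bounds of the form $2^{\Omega(n\log n)}$ are known for several permutation problems (Lokshtanov et al. 2018, Kim and Gonçalves 2013). The closest is that of Socała (2016), for deciding whether two weighted bipartite graphs have perfect matchings of equal weight. It uses weight matrices with $\Theta(n^2)$ entries, while **DAP** has only a constant number of coefficients per item. Our main technical step is a bound of this kind for exact-weight assignment with a weight matrix of *rank one*. Its proof borrows grouping, coloring and the guessing of multiplicities from Cygan et al. (2017), and combines them with a Chinese remainder encoding. Our formulation lower bound uses the midpoint lemma of Lubin et al. (2022).

**Organization of the paper.** Section 2 gives the model and the construction behind all lower bounds. Section 3 treats running time, Section 4 treats formulations, and Section 5 concludes. All proofs are in the appendix.

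## 2. Modeling Framework

The follower has items $i\in[n]=\{1,\dots,n\}$ with weights $w_i>0$, and a capacity $d>0$. Given the leader's decision $\mathbf y$, his set of optimal packings is
$$\mathcal R(\mathbf y)=\arg\max\Big\{\sum_i c_i(\mathbf y)x_i:\ w^\top\mathbf x\le d,\ \mathbf x\in\{0,1\}^n\Big\}.$$
If he reacts with a method $h$ that returns $\mathbf x^h(\mathbf y)$, the leader solves
$$[\mathbf{BKP}]\qquad \inf_{\mathbf y\in\mathcal Y} f(\mathbf y,\mathbf x^h(\mathbf y)),\qquad f(\mathbf y,\mathbf x)=g_0(\mathbf y)+\sum_{i=1}^n g_i(\mathbf y)x_i .$$
The functions $c_i$ and $g_i$ are affine, and the data are rational with total encoding length $L$. To *solve* a problem means to compute its infimum.

**Assumption A1:** $\mathcal Y$ is a non-empty polytope given by linear inequalities.

The special case **DAP** has one leader's variable per item, non-negative coefficients, $g_0=0$, and
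$$g_i(\mathbf y)=g_{i0}-g_{i1}y_i,\qquad c_i(\mathbf y)=c_{i0}-c_{i1}y_i,$$
$$\mathcal Y=\Big\{\mathbf y\ge 0:\ g_i(\mathbf y)\ge0,\ c_i(\mathbf y)\ge 0\ \ \forall i,\ \ \sum_i a_iy_i\le B\Big\}.$$
We call $g_i(\mathbf y)$ the restoration cost of item $i$, and $a_i$ its defense price.

### 2.1. Exact and Greedy Followers

Method $h_1$ is exact. Unless stated otherwise it is optimistic, so it picks the element of $\mathcal R(\mathbf y)$ that is best for the leader. Methods $h_2$ and $h_3$ are greedy, with ratings $r_i=c_i(\mathbf y)$ and $r_i=c_i(\mathbf y)/w_i$, respectively.

**Assumption A2:** A greedy follower scans the items of positive profit by non-increasing rating and packs each one that still fits. Ties are resolved by a fixed order of the items.

This covers the secondary rating by weight used by Zare et al. (2020). Our lower bounds do not depend on how ties are resolved.

**Definition 1.** Let $E_h=\{(\mathbf y,z):\mathbf y\in\mathcal Y,\ z\ge f(\mathbf y,\mathbf x^h(\mathbf y))\}$. A *formulation with $p$ integer variables* is a convex set $K$ such that $(\mathbf y,z)\in E_h$ if and only if $(\mathbf y,z,\mathbf u,\mathbf v)\in K$ for some real vector $\mathbf u$ and some $\mathbf v\in\mathbb Z^p$.

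For a greedy follower $E_h$ need not be closed, so we allow strict inequalities in describing $K$. The following routine observation is our benchmark.

**Proposition 1.** *Under A1, **BKP** with an optimistic or a pessimistic exact follower can be solved in time $2^{O(n)}\mathrm{poly}(L)$. In the optimistic case it has a formulation, possibly of exponential size, with $n$ integer variables.*

### 2.2. Gate Instances

**Definition 2.** Fix $h\in\{h_2,h_3\}$, integers $0\le b_1\le\dots\le b_m=U$, a number $\eta\in(0,1/4]$, and a positive number $C\ge10U$. The *gate instance* has capacity $m$ and two kinds of items:

- $m$ *unit items* of weight 1, whose *delays* $t_i\in[0,U]$ depend on the leader's decision;
- one *gate* for each distinct value $v<U$ in $\mathbf b$, with weight $\omega_v=1+|\{s:b_s>v\}|\in[2,m]$ and fixed delay $v+\eta$.

An item with weight $w$ and delay $t$ has profit $C-t$ if $h=h_2$, and profit $w(C-t)$ if $h=h_3$.

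All profits are positive, and $h$ scans the items by non-decreasing delay. A gate stays out of the knapsack only if enough unit items precede it, and it does not matter which ones they are.

**Lemma 1.** *In a gate instance for $h$:*

*(i) Method $h$ fills the knapsack exactly. In particular, if it packs no gate, it packs all unit items.*

*(ii) If $\mathbf t$ is a rearrangement of $\mathbf b$, then $h$ packs no gate.*

*(iii) If $h$ packs no gate, then there is a permutation $\pi$ with $t_i\le b_{\pi(i)}+\eta$ for all $i$.*

For an exact follower, keeping the gates out is a convex condition. Let $\sigma_j(\mathbf t)$ be the sum of the $j$ largest entries of $\mathbf t$.

**Lemma 2.** *In a gate instance for $h_3$, the greedy profit is at least $1-U/C$ times the optimum. The packing of all unit items is optimal if and only if*
$$\sigma_{\omega_v}(\mathbf t)\le \omega_v(v+\eta)\quad\text{for every gate } v. \tag{1}$$
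*It is the only optimal packing if all these inequalities are strict.*

**Example 1.** Take $h=h_3$, $\mathbf b=(0,1)$ and $\eta=1/4$. There is one gate, with weight 2 and delay $1/4$. The greedy follower rejects it at $\mathbf t=(0,1)$ and at $\mathbf t=(1,0)$, but packs it at their midpoint. The exact follower can reject it precisely when $t_1+t_2\le1/2$. ■

## 3. Running Time

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\delta N})$. SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\varepsilon)N})$ (Impagliazzo and Paturi 2001). We say that a problem *needs time $2^{\Omega(n\log n)}$* if, for some $\delta>0$, no algorithm solves it in time $2^{\delta n\log n}\mathrm{poly}(L)$.

### 3.1. Defender-Attacker Problem

We pass through the following problem.

**Permutation Dot Product.** Given $\mathbf a,\mathbf b\in\mathbb Z_{\ge0}^m$ and $T\in\mathbb Z_{\ge 0}$, is there a permutation $\pi$ with $\sum_i a_ib_{\pi(i)}=T$?

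**Proposition 2.** *Under ETH, Permutation Dot Product needs time $2^{\Omega(m\log m)}$.*

In the reduction to **DAP**, the gates confine a near-optimal defender to allocations close to the rearrangements of $\mathbf b$. The budget then bounds the dot product from above, and the objective bounds it from below.

**Theorem 1.** *Under ETH, **DAP** with attacker $h_2$ or $h_3$ needs time $2^{\Omega(n\log n)}$, even if the weights and the capacity are integers at most $n$. For $h_3$ this holds on a class of instances in which:*

*(a) for every $\mathbf y\in\mathcal Y$, the greedy attack earns at least $1-2^{-n}$ times the optimal profit;*

*(b) the optimal value against an exact attacker, optimistic or pessimistic, is given by an LP of polynomial size.*

Thus an exponentially small loss of optimality by the attacker can take the defender's problem from polynomial time to time $2^{\Omega(n\log n)}$.

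Now suppose that the defender knows only that the attacker's method lies in $\mathcal H=\{h_1,h_2,h_3\}$. In the model **Γ-RBP** of Zare et al. (2020), she minimizes the Γ-th smallest of the three values $f(\mathbf y,\mathbf x^h(\mathbf y))$. The case $\Gamma=3$ is their robust model **RBP**. In their probabilistic model **PBP**, she minimizes $\sum_h p_hf(\mathbf y,\mathbf x^h(\mathbf y))$.

**Corollary 1.** *For **DAP** with this set $\mathcal H$, consider **Γ-RBP** with any $\Gamma\in\{1,2,3\}$, or **PBP** with fixed rational probabilities and $p_{h_2}>0$. Each of these problems can be solved in time $2^{O(n\log n)}\mathrm{poly}(L)$ and, under ETH, needs time $2^{\Omega(n\log n)}$.*

### 3.2. General Leader's Constraints

When $\mathcal Y$ is an arbitrary polytope, we also obtain the constant in the exponent.

**Theorem 2.** *Assume SETH, and let $\varepsilon>0$ and $h\in\{h_2,h_3\}$. No algorithm with running time $n^{(1-\varepsilon)n}\mathrm{poly}(L)$ distinguishes instances of **BKP** under A1–A2 with optimal value 0 from those with optimal value at least 1. This holds even if all numerators and denominators in the data are bounded by a polynomial in $n$.*

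A linear MIP with $p$ binary variables can be solved through $2^p$ LPs. Hence, under SETH, no polynomial-time procedure turns these problems into linear MIPs that have the same optimal value and whose only integer variables are $(1-\varepsilon)n\log n$ binaries.

## 4. Single-Level Formulations

For formulations in the sense of Definition 1, no hypothesis is needed. Let
$$\Lambda(n)=n\log n-n\log\log n .$$

**Theorem 3.** *Let $n\ge16$ and $h\in\{h_2,h_3\}$.*

*(i) Some instance of **DAP** with $n$ items has no formulation with fewer than $\Lambda(n)-3n$ integer variables.*

*(ii) Under A1–A2, every instance of **BKP** with $n$ items has a formulation with at most $\Lambda(n)+5n$ integer variables, all binary. It consists of weak and strict linear inequalities and can be built in polynomial time. Consequently, **BKP** can be solved in time $2^{O(n)}(n/\log n)^n\,\mathrm{poly}(L)$.*

The formulation in (ii) does not encode the whole ranking. For each packed item it records only a position in the list of rejected items sorted by weight. If few items are rejected, these positions have short encodings, and if many are rejected, few positions are needed. The saving of $n\log\log n$ comes from this trade-off.

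## 5. Conclusion

For a continuous leader, the quadratic number of binary variables used by Zare et al. (2020) can be reduced to $\Lambda(n)+O(n)$, and in the worst case no further. Under ETH, their defender-attacker problem takes time $2^{\Theta(n\log n)}$ with a greedy attacker, compared with $2^{O(n)}$ with an exact one.

These are worst-case statements, and we make no claim about the strength of the LP relaxation in Theorem 3. Theorem 1 concerns exact values, and its costs and profits have $O(n\log n)$ bits. Theorem 2 has small numbers and a gap, but uses many leader's constraints. We leave open the complexity of **DAP** with polynomially bounded data, and the constant in its exponent.

## Appendix. Proofs

**Proof of Proposition 1.** For a feasible packing $\mathbf x$, the set $\mathcal Y_{\mathbf x}=\{\mathbf y\in\mathcal Y:\mathbf x\in\mathcal R(\mathbf y)\}$ is cut out of $\mathcal Y$ by at most $2^n$ linear inequalities. The optimistic value is $\min_{\mathbf x}\min_{\mathbf y\in\mathcal Y_{\mathbf x}}f(\mathbf y,\mathbf x)$, which requires at most $2^n$ LPs of size $2^n\mathrm{poly}(L)$.

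For the formulation, take the convex hull of the union of the sets $\{(\mathbf y,z,\mathbf x):\mathbf y\in\mathcal Y_{\mathbf x},\ z\ge f(\mathbf y,\mathbf x)\}$ and require $\mathbf x$ to be integer. This is valid because each integer point of $[0,1]^n$ is a vertex.

In the pessimistic case, pass to the affine hull of $\mathcal Y$, so that $\mathcal Y$ is full-dimensional. Write $\mathbf x'\sim\mathbf x$ if the two feasible packings have the same profit as functions of $\mathbf y$. The full-dimensional sets $\mathcal Y_{\mathbf x}$ cover $\mathcal Y$, since their union is closed and dense. On such a set the leader's cost is at least $\max_{\mathbf x'\sim\mathbf x}f(\mathbf y,\mathbf x')$, with equality in the interior. By continuity, it suffices to minimize this maximum over each full-dimensional $\mathcal Y_{\mathbf x}$, which is again an LP of size $2^{O(n)}\mathrm{poly}(L)$. ■

**Proof of Lemma 1.** (i) The weights are integers. If at least one unit of capacity remained at the end, all $m$ unit items would have been packed, and they fill the knapsack.

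(ii) Suppose that gate $v$ is the first gate packed. It is preceded by $|\{s:b_s\le v\}|=m-\omega_v+1$ unit items, all of them packed. Hence it does not fit, a contradiction.

(iii) Since only unit items are packed and gate $v$ is rejected, at least $m-\omega_v+1=|\{s:b_s\le v\}|$ unit items precede it. Their delays are at most $v+\eta$. So the $s$-th smallest delay of a unit item is at most $b_s+\eta$ whenever $b_s<U$. When $b_s=U$, the same bound is trivial. ■

**Proof of Lemma 2.** All ratios lie in $[C-U,C]$. By Lemma 1(i), the greedy profit is at least $m(C-U)$, while the optimum is at most $mC$.

Consider a non-empty set $V$ of gates with total weight $W\le m$. Its best completion by unit items omits the $W$ most delayed ones. Its profit minus that of the packing of all unit items is
$$\sigma_W(\mathbf t)-\sum_{v\in V}\omega_v(v+\eta)\ \le\ \sum_{v\in V}\big(\sigma_{\omega_v}(\mathbf t)-\omega_v(v+\eta)\big),$$
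because $\sigma_{j+j'}\le\sigma_j+\sigma_{j'}$. Equality holds when $|V|=1$. Both claims about (1) follow. ■

**Proof of Proposition 2.** By the sparsification lemma (Impagliazzo et al. 2001), ETH excludes time $O(2^{\delta' N'})$ for 3-SAT, for some $\delta'>0$, where $N'$ counts both variables and clauses. With a linear increase in size, we may assume that every clause has at most three literals and every variable occurs in at most three clauses (Tovey 1984).

Replace each clause by the equation stating that its literals and two new Boolean variables sum to 3. Each equation of the resulting system has at most five literals, and each variable occurs in at most three equations. Let $N$ be the larger of the numbers of variables and equations. For some $\delta_0>0$, solvability of such systems cannot be decided in time $O(2^{\delta_0N})$. We assume that $N$ is large.

*Step 1: Words, groups and colors.* Let $\ell=\lfloor\frac12\log N\rfloor$ and $q=\lceil N/\ell\rceil$. After adding unused variables, split the variables into $q$ *words* of $\ell$ bits. An assignment to word $i$ is a number $u_i\in D=\{0,\dots,2^\ell-1\}$. Split the equations into $q$ possibly empty *groups* of at most $\ell$ equations, and number the equations within each group by $e=0,1,\dots$.

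For group $j$, word $i$ and $u\in D$, define
$$F_{ji}(u)=\sum_e 6^e\cdot\big(\text{number of literals of equation }e\text{ that lie in word }i\text{ and are true under }u\big),$$
and let $\rho_j=\sum_e3\cdot6^e$. The left-hand side of an equation is at most 5, so no carries occur in base 6. Hence group $j$ is satisfied if and only if
$$\sum_{i=1}^qF_{ji}(u_i)=\rho_j. \tag{2}$$
Both sides of (2) always lie in $[0,6^\ell)$.

Say that a group *touches* a word if they share a variable. A group touches at most $5\ell$ words, and a word is touched by at most $3\ell$ groups. So each word shares a group with fewer than $15\ell^2$ other words. Greedy coloring therefore gives colors $\kappa_i\in[15\ell^2]$ such that no group touches two words of the same color.

*Step 2: One congruence of rank one.* Since $6^\ell\le N^{1.3}$, the prime number theorem provides distinct primes $P_1,\dots,P_q\in(6^\ell,N^2]$. Let $Q=\prod_jP_j\le N^{2q}$. For every word $i$, color $\kappa$ and $u\in D$, use the Chinese remainder theorem to define $\rho,\alpha_i,\beta(\kappa,u)\in\{0,\dots,Q-1\}$ by the following residues modulo each $P_j$:

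- $\rho\equiv\rho_j$;
- $\alpha_i\equiv1$ if group $j$ touches word $i$, and $\alpha_i\equiv0$ otherwise;
- $\beta(\kappa,u)\equiv F_{ji}(u)$ if group $j$ touches a word $i$ of color $\kappa$, and $\beta(\kappa,u)\equiv0$ if there is no such word.

The coloring makes the last rule unambiguous. Put $\Phi=\sum_{i=1}^q\alpha_i\,\beta(\kappa_i,u_i)$. Modulo $P_j$, an untouched word contributes 0 and a touched word $i$ contributes $F_{ji}(u_i)$. Thus $\Phi$ is congruent to the left-hand side of (2). As $P_j>6^\ell$, the assignment solves the system if and only if $\Phi\equiv\rho\pmod Q$.

*Step 3: Removing the modulus.* Let $T_0=\rho+qQ^2$. Because $0\le\Phi<qQ^2$, the congruence holds if and only if $\Phi+Qk=T_0$ for an integer $k$, and such a $k$ satisfies $0\le k\le qQ$. Since $2^\ell>N^{1/3}$, we have $qQ\le N^{3q}<2^{9q\ell}$. So $k$ can be written with $9q$ digits from $D$.

Let $m=10q$. For $q<i\le m$, put $\kappa_i=0$ and $\alpha_i=Q\,2^{\ell(i-q-1)}$, and let $\beta(0,u)=u$. The system is solvable if and only if some $\mathbf u\in D^m$ satisfies
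$$\sum_{i=1}^m\alpha_i\,\beta(\kappa_i,u_i)=T_0. \tag{3}$$

*Step 4: Guessing multiplicities.* Call a permutation $\pi$ of $[m]$ *color-preserving* if $\kappa_{\pi(i)}=\kappa_i$ for all $i$. The orbit of $\mathbf u\in D^m$ under these permutations is determined by how often each pair (color, value) occurs. There are therefore at most
$$(m+1)^{(15\ell^2+1)2^\ell}=2^{O(\sqrt N\log^3N)}$$
orbits, and we can list a representative $\bar{\mathbf u}$ of each in time $2^{o(N)}$. Fix one, and put $\beta_i=\beta(\kappa_i,\bar u_i)$. Its orbit contains a solution of (3) if and only if $\sum_i\alpha_i\beta_{\pi(i)}=T_0$ for some color-preserving $\pi$.

*Step 5: Removing the colors.* Let $Z$ be the largest of all $\alpha_i,\beta_i,\kappa_i$, and let $X=3mZ^2+1$. Define
$$a_i=\alpha_i+X\kappa_i,\qquad b_i=\beta_i+X\kappa_i,\qquad T=T_0+X\sum_i\kappa_i(\alpha_i+\beta_i)+X^2\sum_i\kappa_i^2 .$$
If $\pi$ is color-preserving, expanding the products gives
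$$\sum_ia_ib_{\pi(i)}-T=\sum_i\alpha_i\beta_{\pi(i)}-T_0 .$$
Otherwise, the integer $\sum_i\kappa_i^2-\sum_i\kappa_i\kappa_{\pi(i)}=\frac12\sum_i(\kappa_i-\kappa_{\pi(i)})^2$ is at least 1, and so
$$\sum_ia_ib_{\pi(i)}\le mZ^2+2XmZ^2+X^2\Big(\sum_i\kappa_i^2-1\Big)<X^2\sum_i\kappa_i^2\le T .$$
Hence $(\mathbf a,\mathbf b,T)$ is a yes-instance if and only if the orbit contains a solution of (3).

We have produced $2^{o(N)}$ instances, each in polynomial time from its representative and with numbers of $O(N)$ bits. The system is solvable if and only if one of them is a yes-instance. Finally, $m\log m\le21N$ for large $N$. An algorithm with running time $2^{\delta m\log m}\mathrm{poly}(L)$ would thus decide the system in time $2^{21\delta N+o(N)}$, which is impossible for $\delta<\delta_0/21$. ■

**Proof of Theorem 1.** Let $(\mathbf a,\mathbf b,T)$ be an instance of Permutation Dot Product with $\mathbf b$ sorted. We may assume $U=b_m\ge1$, as the instance is otherwise trivial. By adding 1 to each $a_i$ and $\sum_ib_i$ to $T$, we may also assume $a_i\ge1$. Put
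$$A=\sum_ia_i,\qquad \eta=\frac1{2(m+1)(A+1)},\qquad C=10\cdot4^mU,\qquad G=(A+m)U+1 .$$
Take the gate instance for $h$. It has $m\le n\le2m$ items, and its weights and capacity are integers at most $m$. Complete it to an instance of **DAP** with budget $B=T$:

- Unit item $i$ has delay $y_i$, restoration cost $(a_i+1)(U-y_i)$ and defense price $a_i$.
- Each gate has constant profit, constant restoration cost $G$ and defense price 1.

Non-negativity of the restoration costs gives $y_i\le U$. Defending a gate only uses up budget. Below, all sums range over unit items.

A packing that contains a gate costs the defender at least $G$. With $\tau=G-1-T-\sum_ib_i$, the packing of all unit items costs
$$f_0(\mathbf y)=\sum_i(a_i+1)(U-y_i)=\tau+\underbrace{\Big(T-\sum_ia_iy_i\Big)}_{D_1}+\underbrace{\Big(\sum_ib_i-\sum_iy_i\Big)}_{D_2}\ \le\ G-1 .$$

Suppose that $\sum_ia_ib_{\pi(i)}=T$. Set $y_i=b_{\pi(i)}$ and leave the gates undefended. This allocation is feasible and, by Lemma 1, has cost $\tau$.

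Conversely, suppose that a feasible $\mathbf y$ has cost at most $\tau+\eta<G$. Then no gate is packed, so the cost is $f_0(\mathbf y)$ and $D_1+D_2\le\eta$. The budget gives $D_1\ge0$. Lemma 1(iii) gives a permutation $\pi$ with $b_{\pi(i)}-y_i\ge-\eta$ for all $i$, so $D_2\ge-m\eta$. It follows that $D_2\le\eta$ and $D_1\le(m+1)\eta$.

The numbers $b_{\pi(i)}-y_i$ are at least $-\eta$ and sum to at most $\eta$, so each has absolute value at most $m\eta$. Therefore
$$\Big|\sum_ia_ib_{\pi(i)}-T\Big|\le m\eta A+(m+1)\eta\le\tfrac12 .$$
The left-hand side is an integer, so it is zero. The optimal value is thus at most $\tau$ for yes-instances and at least $\tau+\eta$ for no-instances. Proposition 2 gives the lower bound.

Let $h=h_3$. Property (a) follows from Lemma 2, since $U/C\le2^{-n}$. For (b), an optimal packing without gates consists of all unit items, and $\mathbf y=\mathbf 0$ satisfies (1). Since gates cost at least $G>f_0$, the optimistic value is the minimum of $f_0$ over the points of $\mathcal Y$ that satisfy (1). If $\mathbf y$ is such a point, then $\lambda\mathbf y$ is feasible and satisfies (1) strictly for $0\le\lambda<1$. Letting $\lambda\to1$ shows that the pessimistic value is the same. Finally,
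$$\sigma_j(\mathbf t)=\min_\theta\Big\{j\theta+\sum_i\max(t_i-\theta,0)\Big\}$$
(Ogryczak and Tamir 2003), so (1) has a linear description with $O(m^2)$ extra variables and constraints. ■

**Proof of Corollary 1.** Start from the instance for $h_2$ in the preceding proof. Its profits lie in $[0.9C,C]$. Add $3-\Gamma$ *decoys*, each with weight $1/2$, constant profit $0.6C$, constant restoration cost $G$ and defense price 1. The three methods behave as follows.

- Method $h_2$ scans the decoys last, when the knapsack is full. Its response is unchanged.
- Method $h_3$ scans decoys, then unit items, then gates. It packs a decoy if there is one, and otherwise packs all unit items.
- Method $h_1$ never packs a gate, because a packed gate can be replaced by two unpacked unit items of larger total profit. A single decoy would displace a unit item of larger profit. Two decoys together displace one unit item and earn $1.2C>C$. So $h_1$ packs a decoy if there are two, and otherwise packs all unit items.

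For every $\mathbf y$, exactly $\Gamma-1$ of the methods $h_1,h_3$ thus cost $f_0(\mathbf y)$, and the others cost at least $G$. The Γ-th smallest cost is therefore $f_0(\mathbf y)$ if $h_2$ packs no gate, and at least $G$ otherwise. For **PBP**, use no decoys and raise the restoration cost of the gates to $G/p_{h_2}$. The expected cost then has the same two properties. In both cases the proof of Theorem 1 applies.

For the upper bound, enumerate the packing $\mathbf x$ of $h_1$, the set of items with positive profit, the two greedy rankings and, for **Γ-RBP**, a subset of Γ methods. There are $2^{O(n\log n)}$ choices. Each fixes all three responses and leaves an LP over $\mathcal Y_{\mathbf x}$ with polynomially many further inequalities, some strict. Minimizing over $\mathbf x$ yields the optimistic response, since each objective is non-decreasing in $f(\mathbf y,\mathbf x)$.

To handle strict inequalities, test feasibility by maximizing a common slack in them. If the system is feasible, its infimum equals the minimum obtained when they are made weak. ■

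**Proof of Theorem 2.** Consider a CNF formula with $N$ variables and clauses of bounded length, where $N$ is large. Put
$$\ell=\lfloor\log N-3\log\log N\rfloor,\qquad k=2^\ell,\qquad m=\lceil N/\ell\rceil .$$
After adding unused variables, index the variables by pairs $(i,s)\in[m]\times[\ell]$. An assignment is then a vector $\mathbf u\in\{0,\dots,k-1\}^m$, in which variable $(i,s)$ has value $\mathrm{bit}_s(u_i)$.

We build one instance for each non-decreasing $\mathbf b\in\{0,\dots,k-1\}^m$. There are at most $(m+1)^k=2^{o(N)}$ such vectors. The leader has variables $y_{iv}\ge0$ for $i\in[m]$ and $0\le v<k$, subject to
$$\sum_vy_{iv}=1\quad\forall i,\qquad\qquad \sum_iy_{iv}=|\{j:b_j=v\}|\quad\forall v. \tag{4}$$
Let $\xi_{is}=\sum_v\mathrm{bit}_s(v)\,y_{iv}$. For each clause, require that the values $\xi_{is}$ or $1-\xi_{is}$ of its literals sum to at least 1. These constraints define $\mathcal Y$. We discard $\mathbf b$ if $\mathcal Y$ is empty, which is an LP test.

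The follower faces the gate instance for $\mathbf b$ with $\eta=1/(4m^2kN)$, $C=10k$ and $t_i=\sum_vv\,y_{iv}$. By (4), $t_i\in[0,U]$. The leader's objective is the number of packed gates.

If $\mathbf u$ satisfies the formula, let $\mathbf b$ be its sorted version, and set $y_{iv}=1$ for $v=u_i$ and $y_{iv}=0$ otherwise. This point is feasible and has value 0 by Lemma 1(ii).

Conversely, suppose that no gate is packed at some $\mathbf y\in\mathcal Y$. Take $\pi$ from Lemma 1(iii) and put $u_i=b_{\pi(i)}$. We have $t_i\le u_i+\eta$, and (4) gives $\sum_it_i=\sum_iu_i$. Hence $u_i-t_i\le m\eta$ for all $i$. Constraints (4) also give $\sum_{i,v}y_{iv}v^2=\sum_iu_i^2$, so
$$\sum_{i,v}y_{iv}(v-u_i)^2=2\sum_iu_i(u_i-t_i)\le2m^2k\eta=\frac1{2N}.$$
Thus $y_{i,u_i}\ge1-1/(2N)$, and each $\xi_{is}$ is within $1/(2N)$ of $\mathrm{bit}_s(u_i)$. The literal values of a clause falsified by $\mathbf u$ would sum to at most $1/2$, violating its constraint. So $\mathbf u$ satisfies the formula.

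The formula is therefore satisfiable if and only if one of the instances has value 0. All other values are at least 1. We have $m\le n\le m+k=(1+o(1))N/\log N$, so the data are polynomially bounded in $n$ and $n\log n\le(1+o(1))N$. The assumed algorithm would decide satisfiability in time $2^{(1-\varepsilon+o(1))N}$ for every clause length, contradicting SETH. ■

**Proof of Theorem 3.** (i) Let $k=\lfloor n/\log n\rfloor$ and $m=n-k+1\ge k$. Let $\mathbf b$ contain each of $0,\dots,k-1$ either $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$ times. The gate instance with $\eta=1/4$ and $C=10k$ has $k-1$ gates, and so $n$ items. Give unit item $i$ delay $y_i$ and restoration cost $U-y_i$. Give each gate the constant restoration cost $mU+1$. Let all defense prices be 1, and let $B=mU$.

Every rearrangement $\mathbf y$ of $\mathbf b$, extended by zeros on the gates, is feasible and satisfies $(\mathbf y,mU)\in E_h$ by Lemma 1(ii).

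Let $\bar{\mathbf y}$ be the midpoint of two distinct rearrangements, and suppose that $(\bar{\mathbf y},mU)\in E_h$. Then no gate is packed, so $\bar y_i\le b_{\pi(i)}+1/4$ for some $\pi$ and all unit items $i$. Since $\bar{\mathbf y}$ is half-integral, $\bar y_i\le b_{\pi(i)}$. The two sides have equal sums, so $\bar{\mathbf y}$ is a rearrangement of $\mathbf b$. But strict convexity gives $\|\bar{\mathbf y}\|_2^2<\|\mathbf b\|_2^2$, a contradiction.

We now apply the parity argument of Lubin et al. (2022). Given a formulation $K$ with $p$ integer variables, choose a lift in $K$ of each point $(\mathbf y,mU)$ above. If two lifts had integer parts that agree modulo 2, their midpoint would lie in $K$ and have an integral $\mathbf v$-part. It would project to a point $(\bar{\mathbf y},mU)\in E_h$, which is impossible. So $2^p$ is at least the number of rearrangements of $\mathbf b$.

That number is the largest of at most $(m+1)^k$ multinomial coefficients with sum $k^m$. Using $m+1\le n$ and $n/(2\log n)\le k\le n/\log n$, we obtain
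$$p\ \ge\ m\log k-k\log(m+1)\ \ge\ n\log k-2k\log n\ \ge\ \Lambda(n)-3n .$$

(ii) *Certificates.* A *certificate* consists of disjoint sets $S,J\subseteq[n]$ and a map $\phi:S\to[k+1]$, where $k=|J|$. List $J=\{j_1,\dots,j_k\}$ by non-increasing weight, breaking ties by index. Put $A_e=\{i\in S:\phi(i)\le e\}$ for $e\in[k]$. The certificate is *valid* if
$$w(S)\le d\qquad\text{and}\qquad w(A_e)+w_{j_e}>d\quad\forall e\in[k].$$
A point $\mathbf y$ *conforms* to it if $S\cup J$ is the set of items with positive profit and, for each $e$, all items of $A_e$ are scanned before $j_e$.

We claim that $h$ packs exactly $S$ at $\mathbf y$ if and only if $\mathbf y$ conforms to some valid certificate $(S,J,\phi)$.

Suppose that $\mathbf y$ conforms to a valid certificate. By induction along the scan, the packed items are the items of $S$ scanned so far. Indeed, an item of $S$ fits because $w(S)\le d$, and $j_e$ does not fit because $A_e$ is already packed.

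Conversely, let $S$ be the packed set and $J$ the set of rejected items with positive profit. Let $S_e$ be the set of items of $S$ scanned before $j_e$, so that $w(S_e)+w_{j_e}>d$. These sets form a chain under inclusion. Hence $A_e:=\bigcap_{e'\ge e}S_{e'}$ equals $S_{e^*}$ for some $e^*\ge e$, and
$$w(A_e)+w_{j_e}\ge w(S_{e^*})+w_{j_{e^*}}>d .$$
Moreover, $A_1\subseteq\dots\subseteq A_k$ and $A_e\subseteq S_e$. Let $\phi(i)$ be the least $e$ with $i\in A_e$, or $k+1$ if there is none. This certificate is valid and $\mathbf y$ conforms to it, which proves the claim.

*Encoding length.* Since $|S|\le n-k$, a certificate can be written with
$$p=2n+\max_{0\le k\le n}(n-k)\lceil\log(k+1)\rceil$$
bits. Let $\theta=n/\log n$, so that $\Lambda(n)=n\log\theta$. If $k+1\le\theta$, then $(n-k)\log(k+1)\le\Lambda(n)$. Otherwise write $k+1=\lambda\theta$ with $\lambda>1$. For $n\ge16$ we have $k\ge\lambda\theta/2$ and $\log\theta\ge\frac12\log n$, so
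$$(n-k)\log(k+1)\le\Lambda(n)+n\log\lambda-k\log\theta\le\Lambda(n)+n(\log\lambda-\lambda/4)\le\Lambda(n)+2n .$$
Rounding up adds at most $n$. Hence $p\le\Lambda(n)+5n$.

*The linear system.* The $p$ bits are the only integer variables. In polynomial time, build a circuit of AND and NOT operations that reads these bits and tests whether they encode a valid certificate. The circuit also outputs:

- $x_i$, indicating that $i\in S$;
- $s_i$, indicating that $i\in S\cup J$;
- $o_{ij}$, indicating that $j=j_e$ and $i\in A_e$ for some $e$.

Simulate the circuit with continuous variables in the standard way (see, e.g., Yannakakis 1991). A negation becomes $\gamma=1-\gamma'$, and a conjunction becomes $\max(0,\gamma'+\gamma''-1)\le\gamma\le\min(\gamma',\gamma'')$. Binary inputs force every such variable to its correct value. Fix the output of the validity test to 1.

By linear programming, compute a number $M$ that exceeds all $|c_i|$, $|g_i|$ and $|r_i-r_j|$ on $\mathcal Y$. Add the constraint $\mathbf y\in\mathcal Y$ and, for all $i$ and all $j\ne i$,
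$$-M(1-s_i)<c_i(\mathbf y)\le Ms_i,\qquad r_j(\mathbf y)-r_i(\mathbf y)\le M(1-o_{ij}),$$
where the last inequality is strict if ties favor $j$ over $i$. These constraints say exactly that $\mathbf y$ conforms to the certificate. Finally, add
$$z_i\ge g_i(\mathbf y)-M(1-x_i),\qquad z_i\ge-Mx_i,\qquad z\ge g_0(\mathbf y)+\sum_iz_i ,$$
which project to $z\ge f(\mathbf y,\mathbf x)$. By the claim, the resulting system is a formulation of $E_h$.

Enumerating the $2^p$ binary vectors, and treating strict inequalities as in the proof of Corollary 1, gives the stated running time. ■
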